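# The Minimax Frontier between Policy Optimization and Statistical Inference for Online Contextual Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who learn a contextual zero-sum game online have two goals: to play close to equilibrium, and to estimate the value of the game. We determine how well both goals can be met at once. The game has $m\ge k$ actions for the two players, payoffs that are linear in a $d$-dimensional context, and $T$ rounds of bandit feedback. Up to factors polynomial in $d$ and $\log T$, the minimax Nash-gap regret per round is
$$\rho_*=\min\big\{(mk/T)^{1/2},\ (m/T)^{1/(d+1)}\big\}.$$
Among algorithms whose regret per round is at most $\rho\in[\rho_*,1]$, the minimax error in estimating the value is
$$\mathcal E(\rho)=\Big(\frac mT\,\min\big\{k,\ \rho^{-(d-1)/d}\big\}\Big)^{1/2}.$$
Thus the value can be estimated before most action pairs have been played, and before any good policy can be learned. Low regret, however, can multiply the squared estimation error by $k$. The upper bounds hold for every context distribution, with no uniqueness, margin or eigenvalue condition. They are attained by *GameProbe*, which occasionally plays the equilibrium of a nearby context in place of the current one. The lower bounds hold for uniform contexts and Gaussian noise.

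## 1 Introduction

Competing firms often learn a market while they operate in it. Suppose that two hotels each choose an offer from a long menu whenever a customer arrives, and that the outcome depends on both offers and on the customer's features. The hotels want each pair of offers to be close to an equilibrium for that customer. They also want to know the average equilibrium payoff, which measures what a position in this market is worth. With long menus, most pairs of offers are seen rarely or never. Both **policy optimization** and **statistical inference** are then limited by the number of actions.

Xiang, Wang and Cai (2026) formalized this problem as an online contextual matrix game, with one linear model for each of the $mk$ action pairs. Their algorithm has Nash-gap regret $\widetilde O_p(\sqrt{mk}\,T^{3/4})$. Their doubly robust estimator of the value is $\sqrt T$-consistent for a fixed game, under uniqueness, margin and eigenvalue conditions. Their results do not identify the best rate for either goal, or whether one algorithm can attain both.

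For policy optimization, two benchmarks are available. Optimistic self-play (Bai and Jin, 2020; Xie et al., 2020) gives regret of order $\sqrt{mkT}$, which grows with the number of action pairs. Without contexts, this "curse of multiagents" (Jin et al., 2024) can be avoided. Hait et al. (2026) obtained a gap of order $t^{-1/2}$ in round $t$, and Zhang (2026) obtained the optimal $\widetilde O(\sqrt{m/t})$. It is natural to ask whether linear contexts permit the same saving.

For inference, the usual approach evaluates an estimated optimal policy (Luedtke and van der Laan, 2016; Chen et al., 2021; Shen et al., 2024). In single-agent problems with Gaussian contexts, the optimal value can be estimated before the policy is learnable (Kong et al., 2020), but this fails for general context distributions (Lee et al., 2023). Regret minimization is known to conflict with estimating the means of inferior arms (Simchi-Levi and Wang, 2023). One might expect no conflict for the value, since it depends on the very actions that a good algorithm plays.

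<u>This leaves the central question open</u>: *how accurately can players learn the value of a contextual game while they keep their play near equilibrium?* We answer it in the minimax sense for all $m,k,d,T$ and every feasible regret budget, up to factors polynomial in $d$ and $\log T$.

**Contributions.** Our contribution has three parts. First, we show that evaluating a contextual game is easier than solving it. For fixed $d$, and up to logarithms, estimating the value to accuracy $\varepsilon$ takes $m/\varepsilon^2$ rounds. Learning an $\varepsilon$-equilibrium takes $\min\{k,\varepsilon^{-(d-1)}\}$ times as many. Contexts therefore bring back the curse of multiagents for policy optimization, but not for inference.

Second, we give an algorithm that attains error $\mathcal E(\rho)$ with regret $\rho T$. Its main device is a *probe*, which fixes one observed context and solves the game at that context using later rounds with other contexts. Probes of different lengths are combined by multilevel Monte Carlo (Giles, 2008; Giles and Goda, 2019). Restricting each probe to nearby contexts controls its regret and produces the exponent $(d-1)/d$.

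Third, we prove that this tradeoff cannot be improved. We construct linear games in which each region of the context space has its own columns, and playing those columns elsewhere incurs regret. Within a region, the value is correlated with the parity of several hidden signs. The proof combines this construction with the two-prior method for nonsmooth functionals (Lepski et al., 1999) and a direct product argument from query complexity (Nisan et al., 1999; Drucker, 2012).

Section 2 sets up the problem, Section 3 describes the method, and Section 4 states the results. Section 5 concludes. All proofs are in Appendices A–C.

## 2 Framework

**Notation and Preliminaries.** We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, and $E_{ij}$ for the matrix whose only nonzero entry is a one in position $(i,j)$. The notation $\widetilde O$ hides absolute constants and powers of $\log(dT)$. Plain $O$ hides only absolute constants. The row player minimizes. For a matrix $A$, define
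$$\operatorname{val}(A)=\min_{x\in\Delta_m}\max_{y\in\Delta_k}x^\top Ay,\qquad \operatorname{Gap}_A(x,y)=\max_j(x^\top A)_j-\min_i(Ay)_i .$$
The gap is convex in $(x,y)$ and is at least $|x^\top Ay-\operatorname{val}(A)|$. Changing every entry by at most $h$ changes the value by at most $h$ and the gap by at most $2h$.

### 2.1 Online Contextual Zero-sum Matrix Games

In round $t$, a context $z_t\in\mathbb R^d$ is revealed. The algorithm chooses $(x_t,y_t)\in\Delta_m\times\Delta_k$ using $z_t$, the past and a random seed. Actions $i_t\sim x_t$ and $j_t\sim y_t$ are drawn independently. The algorithm observes both actions and
$$r_t=M(z_t)_{i_tj_t}+e_t,\qquad M(z)_{ij}=z^\top\beta^{ij}.$$
Exchanging the players if necessary, we take $m\ge k\ge2$. We also take $d\ge2$ and $T\ge2m$.

**Assumption 2.1** (*Boundedness*). The contexts are i.i.d. from an unknown distribution $\mathcal P_z$ on $\{1\}\times[0,1]^{d-1}$, and $\|\beta^{ij}\|_1\le1$ for all $i,j$. Given $(z_t,i_t,j_t)$ and the past, $e_t$ has a centered 1-sub-Gaussian law that depends only on $(z_t,i_t,j_t)$.

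The entries of $M(z)$ are then bounded by one and are 1-Lipschitz in $\|\cdot\|_\infty$. Let $\mathcal G$ be the class of games satisfying Assumption 2.1. Let $\mathcal G_0$ be the subclass with uniform contexts and standard normal noise.

### 2.2 Regret and Value

Write $v(z)=\operatorname{val}(M(z))$. Following Xiang et al. (2026), we study the Nash-gap regret and the optimal policy value,
$$\operatorname{Reg}(T)=\sum_{t=1}^T\operatorname{Gap}_{M(z_t)}(x_t,y_t),\qquad V^*=\mathbb E_{z\sim\mathcal P_z}\,v(z).$$
For $\rho\in[\rho_*,1]$, set
$$L_*=\min\{k,(T/m)^{(d-1)/(d+1)}\},\qquad H=\min\{k,\rho^{-(d-1)/d}\}.$$
The rates in the abstract are $\rho_*=\sqrt{mL_*/T}$ and $\mathcal E(\rho)=\sqrt{mH/T}$. If $L_*<k$, then $H\le\rho_*^{-(d-1)}=L_*$. So in all cases
$$1\le H\le L_*,\qquad \sqrt{m/T}\le\mathcal E(\rho)\le\rho_*\le\rho .\tag{1}$$

## 3 Proposed Method: GameProbe

Section 3.1 gives a solver for a single matrix game. Section 3.2 uses it to build probes and the value estimator.

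### 3.1 Method for Online Matrix Games

**Feedback.** Let $A\in[-1,1]^{m\times k}$. An *oracle for $A$* receives a pair $(x,y)$ with positive coordinates and returns a random matrix $\widehat A$. Conditionally on the past, it must satisfy
$$\mathbb E\widehat A=A,\qquad \mathbb E(u^\top\widehat Au')^2\le3\Big(\sum_i\frac{u_i^2}{x_i}\Big)\Big(\sum_j\frac{u_j'^2}{y_j}\Big)\quad\text{for all }u,u'.\tag{2}$$

**Solver.** Algorithm 1 plays weighted averages of two exponential-weights iterates. Its rate, and the use of adaptive averaging with corrected weights, are due to Zhang (2026). We need a version that requires only (2), so we use the function $\psi(u)=1+u+u^2/2$ of Catoni (2012). Let $\iota=C_0\log T$ for a large absolute constant $C_0$.

> **Algorithm 1: Matrix game solver**
>
> Start with uniform $(x,y)$. For $\epsilon=2,1,\frac12,\dots$, run the following phase.
>
> 1. Set $\gamma=\epsilon/\iota$, $X=(1-\gamma)x+\gamma\mathbf 1/m$, $Y=(1-\gamma)y+\gamma\mathbf 1/k$, $W=1$, $P=\mathbf 1$ and $Q=\mathbf 1$.
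> 2. While $W<4$, repeat:
>    - Set $x=X/W$, $y=Y/W$, $\tilde x=P/\|P\|_1$ and $\tilde y=Q/\|Q\|_1$.
>    - Set $a_i=\tilde x_i/x_i$, $b_j=\tilde y_j/y_j$, $\chi_1=\sum_i\tilde x_ia_i$ and $\chi_2=\sum_j\tilde y_jb_j$.
>    - Set $S=m+\sum_ia_i+\sum_jb_j$, $\eta=\gamma/(9S)$ and $w=\gamma\eta$.
>    - Call the oracle at $(x,y)$ to obtain $\widehat A$.
>    - Multiply each $P_i$ by $\psi(-\eta(\widehat A\tilde y)_i)\exp\{3\eta^2\chi_2/(2x_i)-wa_i\}$.
>    - Multiply each $Q_j$ by $\psi(\eta(\tilde x^\top\widehat A)_j)\exp\{3\eta^2\chi_1/(2y_j)-wb_j\}$.
>    - Add $w\tilde x$ to $X$, $w\tilde y$ to $Y$, and $w$ to $W$.
> 3. Set $(x,y)=(X/W,Y/W)$.

### 3.2 Method for Online Contextual Matrix Games

**Probes.** A probe controls a subsequence of the rounds. In its first round it plays uniformly and stores the context as its *anchor* $z^\circ$. It then runs Algorithm 1 on $M(z^\circ)$, although the context $z^\circ$ may never recur.

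To answer an oracle call at $(x,y)$, the probe plays this pair for a *block* of rounds. The block ends as soon as its contexts $z_1,\dots,z_\tau$ satisfy
$$z^\circ=\sum_{u=1}^\tau\omega_uz_u\quad\text{for some }\omega\text{ with }\|\omega\|_2\le1.$$
Using the solution of least norm, the probe returns
$$\widehat A=\sum_{u=1}^\tau\frac{\omega_ur_u}{x_{i_u}y_{j_u}}E_{i_uj_u}.\tag{3}$$
After $t$ of its rounds, its estimate $\hat v(t)$ is the average of $x^\top\widehat Ay$ over completed blocks, clipped to $[-1,1]$. An empty average is zero.

**Schedule.** Let $h$ be the smallest power of two with $h\ge\rho^{1/d}$. Partition the context space into $L=h^{-(d-1)}$ cubic cells of side $h$, and let $C(z)$ be the cell containing $z$. Set
$$\pi=\rho/h,\qquad t_0=\lceil m/h^2\rceil,\qquad t_\ell=2^\ell t_0 .$$
We have $t_0\le T$ by (1). Let $J$ be the largest integer with $t_J\le T$. Divide time into a pilot segment and segments $0,\dots,J$, each of length $T'=\lfloor T/(J+2)\rfloor$.

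- In the pilot segment, give the first $t_0$ visits to each cell $C$ to one probe. Let $\tilde v_C$ be its last estimate, or zero if the cell is not visited.
- In segment $\ell$, split the visits to each cell into consecutive runs of length $t_\ell$. Independently with probability $\pi$, give each run to a new probe.

Probes stop when their segment ends. All remaining rounds go to a base learner.

**Value estimator.** A probe that completes its run in cell $C$ and segment $\ell$ reports
$$\xi=\begin{cases}\hat v(t_0)-\tilde v_C,&\ell=0,\\ \hat v(t_\ell)-\hat v(t_{\ell-1}),&\ell\ge1.\end{cases}$$
The estimator is
$$\widehat V=\frac1{T'}\sum_{t\in\text{segment }0}\tilde v_{C(z_t)}+\sum_{\ell=0}^J\Xi_\ell,\qquad \Xi_\ell=\frac{t_\ell}{\pi T'}\sum_{\text{reports in segment }\ell}\xi .\tag{4}$$

**Base learner.** We use one of two standard constructions.

If $L_*=k$, we use optimism as in Bai and Jin (2020). For each pair $(i,j)$, fit ridge regression with unit penalty to the base learner's past rounds, and let $\Lambda^{ij}$ be the regularized Gram matrix. Let $\widehat M$ be the predicted matrix at $z_t$, clipped to $[-1,1]$. Define
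$$U_{ij}=\min\Big\{2,\ B\sqrt{z_t^\top(\Lambda^{ij})^{-1}z_t}\Big\},\qquad B=1+\sqrt{d\log\{T^3(1+dT)\}}.$$
Play a Nash equilibrium of the bimatrix game in which the row player minimizes $\widehat M-U$ and the column player maximizes $\widehat M+U$.

If $L_*<k$, we use binning as in Rigollet and Zeevi (2010). Take a fine grid whose side $h'$ is the smallest power of two with $h'\ge\rho_*$. Run a separate copy of Algorithm 1 in each fine cell, with one-round feedback $\widehat A=r_tE_{i_tj_t}/(x_{i_t}y_{j_t})$.

> **Algorithm 2: GameProbe with budget $\rho\in[\rho_*,1]$**
>
> 1. If $H=k$, give every round to the base learner and return $\widehat V=T^{-1}\sum_tr_t$.
> 2. Otherwise, follow the schedule above and return (4).

All steps use polynomially many arithmetic operations, except for the bimatrix equilibrium in the optimistic base learner.

## 4 Theoretical Results

We give the upper bounds in Section 4.1 and the lower bounds in Section 4.2. Section 4.3 combines them.

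### 4.1 Results for GameProbe

We begin with the variant of Zhang's (2026) guarantee that we need.

**Proposition 1** (***Convergence of the solver***). *Under (2), with probability at least $1-T^{-2}$, the pair used in call $s$ of Algorithm 1 has gap at most $7\sqrt{m\iota^3/s}$ for every $s\le T$.*

The next result shows that the game at one random context can be solved almost as quickly as a game without contexts.

**Theorem 2** (***Accuracy of a probe***). *There is a number $D=O(md\log^5T)$, with $D\ge m$, for which the following holds. Suppose that a probe receives i.i.d. contexts, including its anchor, from any distribution on $\{1\}\times[0,1]^{d-1}$. Let $(x_t,y_t)$ be the pair it plays in its $t$-th round. Then, for every $t\le T$,*
$$\mathbb E\{\hat v(t)-v(z^\circ)\}^2\le D/t,\qquad \mathbb E\operatorname{Gap}_{M(z^\circ)}(x_t,y_t)^2\le D/t .$$

Averaging probes of a single length would take order $m\varepsilon^{-4}$ rounds to reach accuracy $\varepsilon$. The multilevel estimator (4) reduces this to $m\varepsilon^{-2}$, and the schedule limits the regret.

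**Theorem 3** (***Regret and value error of GameProbe***). *For every $\rho\in[\rho_*,1]$ and every game in $\mathcal G$, Algorithm 2 satisfies*
$$\mathbb E\operatorname{Reg}(T)=\widetilde O(d\rho T),\qquad \mathbb E|\widehat V-V^*|=\widetilde O\big(d\,\mathcal E(\rho)\big).$$
*If $H<k$, the root mean squared error is $\widetilde O(\sqrt d\,\mathcal E(\rho))$. In particular, it is $\widetilde O(\sqrt{md/T})$ when $\rho=1$.*

The exponent comes from three quantities. A typical cell receives only $T/L$ visits, which leaves a squared bias of order $mL/T$. Probing a fraction $\pi$ of the rounds gives variance $m/(\pi T)$. It also gives regret $\pi hT$. Balancing $L=1/\pi$ subject to $\pi h=\rho$ yields $h=\rho^{1/d}$.

### 4.2 Results for Arbitrary Algorithms

In this subsection, $c_0>0$ is an absolute constant.

**Theorem 4** (***Lower bound for policy optimization***). *Suppose that an algorithm outputs policies $(\widehat\phi,\widehat\nu)$ after $T$ rounds. Then, for some game in $\mathcal G_0$,*
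$$\mathbb E\int\operatorname{Gap}_{M(z)}\big(\widehat\phi(z),\widehat\nu(z)\big)\,d\mathcal P_z\ge c_0\rho_*/d^2 .$$
*Moreover, every algorithm has $\mathbb E\operatorname{Reg}(T)\ge c_0\rho_*T/d^2$ on some game in $\mathcal G_0$.*

When $k$ is large, $\rho_*$ is the nonparametric rate for Lipschitz payoffs. In that regime, linearity gives no advantage for policy optimization. The next theorem applies to every estimator, including doubly robust ones.

**Theorem 5** (***Lower bound for inference under a regret budget***). *Let $\rho\in[\rho_*,1]$. Suppose that an algorithm has $\mathbb E\operatorname{Reg}(T)\le\rho T$ on every game in $\mathcal G_0$. Then, for every estimator $\widehat V$ based on its data, some game in $\mathcal G_0$ satisfies*
$$\mathbb P\Big(|\widehat V-V^*|\ge\frac{c_0\,\mathcal E(\rho)}{d^2\log^5(2k)}\Big)\ge\frac13 .$$
*Without a regret assumption, the same conclusion holds with threshold $c_0\sqrt{m/T}$.*

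### 4.3 The Minimax Frontier

**Corollary 6** (***Minimax frontier***). *Up to factors polynomial in $d$ and $\log T$, the minimax regret over $\mathcal G$ is $\rho_*T$. The minimax value error under regret $\rho T$, for $\rho\in[\rho_*,1]$, is as follows.*

| Regret per round | Minimax value error |
|---|---|
| $\rho\le k^{-d/(d-1)}$ | $\sqrt{mk/T}$ |
| $\rho\ge k^{-d/(d-1)}$ | $\sqrt{m/T}\;\rho^{-(d-1)/(2d)}$ |

We note three consequences.

**Evaluation before learning.** Take $m=k$, $d=1+\lceil\log_2m\rceil$ and $T=m^{3/2}$. Only a vanishing fraction of the action pairs can be played. Since $\rho_*\ge1/2$, no algorithm can guarantee a policy with gap $o(\log^{-2}m)$. GameProbe nevertheless estimates $V^*$ with error $\widetilde O(m^{-1/4})$.

**A conflict with one covariate.** Take $d=2$ and $m=k=T^{1/4}$, and ignore logarithms. The minimax regret is $T^{3/4}$. The best value error at that regret is $T^{-5/16}$, whereas the unconstrained optimum is $T^{-3/8}$. No algorithm is rate-optimal for both goals. Setting $k=1$ or $d=1$ in the formulas removes the conflict, so it requires both an opponent and a context.

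**Confidence intervals.** Let $\mathcal B$ be the error bound in Theorem 3. By Markov's inequality, $\widehat V\pm\mathcal B/\alpha$ has coverage at least $1-\alpha$ on all of $\mathcal G$. Applying Theorem 5 to the midpoint of an interval shows that this length is optimal, up to the same factors, for any fixed $\alpha<1/3$.

## 5 Conclusion

We have characterized the pairs of regret and value error that are attainable in online contextual matrix games. The value requires a number of rounds proportional to the number of actions. An equilibrium policy can require a number proportional to the number of action pairs. The faster rate of inference is available only to players who accept some deliberate play away from equilibrium.

Two questions remain. First, our bounds differ by logarithms and a factor of at most $d^3$, so the separation appears only when $k$ exceeds a fixed power of $d\log T$. The exact dependence on $d$ is open. Second, the frontier is a worst-case statement, and it does not conflict with pointwise asymptotics under a margin condition. It would be useful to know how a quantitative margin changes it.

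## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.

Bai, Y. and Jin, C. (2020). Provable self-play algorithms for competitive reinforcement learning. *ICML*.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Chen, H., Lu, W. and Song, R. (2021). Statistical inference for online decision making: in a contextual bandit setting. *J. Amer. Statist. Assoc.* 116.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Drucker, A. (2012). Improved direct product theorems for randomized query complexity. *Comput. Complexity* 21.

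Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Giles, M. and Goda, T. (2019). Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Stat. Comput.* 29.

Hait, S., Li, P., Luo, H. and Zhang, M. (2026). Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363.

Jin, C., Liu, Q., Wang, Y. and Yu, T. (2024). V-learning: a simple, efficient, decentralized algorithm for multiagent reinforcement learning. *Math. Oper. Res.* 49.

Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Lee, J., Kong, W., Pacchiano, A., Muthukumar, V. and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

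Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Luedtke, A. and van der Laan, M. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

Nisan, N., Rudich, S. and Saks, M. (1999). Products and help bits in decision trees. *SIAM J. Comput.* 28.

Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. *COLT*.

Shen, Y., Cai, H. and Song, R. (2024). Doubly robust interval estimation for optimal policy evaluation in online learning. *J. Amer. Statist. Assoc.* 119.

Simchi-Levi, D. and Wang, C. (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*.

Xiang, L., Wang, Y. and Cai, H. (2026). Policy optimization and statistical inference for online contextual matrix games. arXiv:2608.17173.

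Xie, Q., Chen, Y., Wang, Z. and Yang, Z. (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*.

Zhang, Y. (2026). Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656.

## A Proof of the Results for GameProbe

### A.1 Convergence of the Solver (Proposition 1)

Since $w\le\epsilon^2$, a complete phase takes at least $\epsilon^{-2}$ calls. Every phase that starts within $T$ calls therefore has $\epsilon\ge1/T$, and there are at most $T$ such phases. Choose $C_0$ so that all of them satisfy $\gamma\le1$ and
$$\iota\ge2+22\log T+16\log(5m/\gamma).\tag{5}$$
Fix one phase. Sums without an index run over its calls so far.

**Step 1: Length of the phase.** If a call changes $X_i$ to $X_i^+$, then
$$wa_i=W(X_i^+/X_i-1)\le8\log(X_i^+/X_i),$$
because $W<4$ and $wa_i\le1$. Also $\gamma/m\le X_i\le5$ throughout the phase. The same reasoning applies to $Y_j$, so
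$$\sum wa_i\le8\log(5m/\gamma),\qquad \sum wb_j\le8\log(5m/\gamma).\tag{6}$$
It follows that $\sum wS\le4m+16m\log(5m/\gamma)\le m\iota$. Each call has $wS=\gamma^2/9$. Hence the phase has at most $9m\iota^3/\epsilon^2$ calls.

**Step 2: Growth of the weights.** Consider one call, and condition on the past. Put $u_i=-\eta(\widehat A\tilde y)_i$ and $\alpha_i=3\eta^2\chi_2/(2x_i)$. By (2), $\mathbb Eu_i^2\le2\alpha_i$, so
$$\mathbb E\psi(\pm u_i)\le\exp(\pm\mathbb Eu_i+\alpha_i).$$
Since $\psi(u)\psi(-u)\ge1$, the updated weight satisfies
$$\mathbb E(P_i/P_i^+)\le\exp\{\eta(A\tilde y)_i+wa_i\}.\tag{7}$$

We also have $\mathbb E(P_i^+/P_i)\le e^{\theta_i}$, where $\theta_i=-\eta(A\tilde y)_i+2\alpha_i-wa_i$. The bounds $1\le\chi_2\le S$, $S\ge m$ and $x_i\ge\gamma/(4m)$ give $\alpha_i\le1/12$. Moreover, $wa_i\le1/9$ and $\eta\le1/9$. Thus $|\theta_i|\le1$ and $\theta_i^2\le3\eta^2+\alpha_i+wa_i/2$.

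Next,
$$3\eta^2+3\sum_i\tilde x_i\alpha_i\le\tfrac92\eta^2S\chi_2=\tfrac12w\chi_2 .$$
Using $e^\theta\le1+\theta+\theta^2$, we obtain
$$\mathbb E\frac{\|P^+\|_1}{\|P\|_1}\le\exp\Big\{-\eta\,\tilde x^\top A\tilde y+\frac w2(\chi_2-\chi_1)\Big\}.\tag{8}$$
The same calculation for $Q$ gives (8) with the opposite exponent. It also gives $\mathbb E(Q_j/Q_j^+)\le\exp\{-\eta(\tilde x^\top A)_j+wb_j\}$.

**Step 3: The gap.** These inequalities define $m+k+2$ nonnegative supermartingales in each phase. Apply Ville's inequality to each at level $T^{-5}$. With probability at least $1-T^{-2}$, at all times in all the phases considered,
$$\begin{aligned}
\log P_i&\ge-\sum\{\eta(A\tilde y)_i+wa_i\}-5\log T,\\
\log Q_j&\ge\sum\{\eta(\tilde x^\top A)_j-wb_j\}-5\log T,\\
\log\|P\|_1+\log\|Q\|_1&\le\log(mk)+10\log T .
\end{aligned}$$
Combine these with (5), (6) and $w=\gamma\eta$. For all $i,j$,
$$\sum w\{(\tilde x^\top A)_j-(A\tilde y)_i\}\le\gamma(\iota-2)=\epsilon-2\gamma .$$

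Suppose that the pair entering the phase has gap at most $\epsilon$. Mixing with the uniform pair adds at most $2\gamma$. Therefore $\operatorname{Gap}_A(X/W,Y/W)\le2\epsilon/W$ throughout the phase, and the outgoing pair has gap at most $\epsilon/2$. By induction from $\epsilon=2$, this holds in every phase.

If call $s$ belongs to phase $\epsilon$, summing Step 1 over phases gives $s\le12m\iota^3/\epsilon^2$. Hence $2\epsilon\le7\sqrt{m\iota^3/s}$. ∎

### A.2 Accuracy of a Probe (Theorem 2)

For the analysis, let the probe continue until it has completed $T$ blocks.

**Step 1: Length of a block.** We use the exchangeability of leverage scores, as in Cohen et al. (2015). Write $z_0=z^\circ$, and let $z_1,\dots,z_s$ be further independent contexts. Put $G=\sum_{u=0}^sz_uz_u^\top$ and $\lambda_u=z_u^\top G^\dagger z_0$, where $G^\dagger$ is the pseudoinverse. Then
$$z_0=\sum_{u=0}^s\lambda_uz_u,\qquad \sum_{u=0}^s\lambda_u^2=\lambda_0 .$$
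If $\lambda_0\le1/2$, the weights $\omega_u=\lambda_u/(1-\lambda_0)$, $u\ge1$, represent $z_0$. They satisfy $\|\omega\|_2^2=\lambda_0/(1-\lambda_0)\le1$, so $\tau\le s$.

The numbers $z_u^\top G^\dagger z_u$ are nonnegative and exchangeable, and their sum is at most $d$. Thus
$$\mathbb P(\tau>s)\le2d/(s+1).$$
Let $\mu=\mu(z^\circ)$ be the least $s\ge1$ with $\mathbb P(\tau>s\mid z^\circ)\le1/2$. Markov's inequality gives $\mathbb P(\mu>s)\le4d/(s+1)$, and hence
$$\mathbb E\min(\mu,T)=O(d\log T).\tag{9}$$

A block has ended once any subset of its contexts gives the required representation. Therefore $\mathbb P(\tau>n\mu\mid z^\circ)\le2^{-n}$. Given the anchor, with probability at least $1-1/T$, all $T$ blocks have length at most $\mu'=\mu\lceil2\log_2T\rceil$.

**Step 2: The oracle property.** Condition on the past and on the contexts of a block. These determine $\tau$ and $\omega$. The summands in (3) are then independent, with means $\omega_uM(z_u)$. By linearity, their sum has mean $M(z^\circ)$.

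Let $\Pi$ be the product of the two sums in (2). Every reward has second moment at most 2, so $u^\top\widehat Au'$ has variance at most $2\|\omega\|_2^2\Pi\le2\Pi$. Its squared mean is at most $\|u\|_1^2\|u'\|_1^2\le\Pi$, by Cauchy–Schwarz. This proves (2).

**Step 3: The estimate.** Condition on the anchor, and let $\bar v_s$ be the estimate after $s$ blocks. Let $Z_s$ be the sum of $x^\top\{\widehat A-M(z^\circ)\}y$ over these blocks. This is a martingale whose increments have variance at most 3. Doob's inequality on dyadic intervals gives
$$\mathbb E\max_{1\le s\le T}Z_s^2/s=O(\log T).$$
On the event of Proposition 1, $|\bar v_s-v(z^\circ)|\le14\sqrt{m\iota^3/s}+|Z_s|/s$. All errors and gaps are at most 2. Consequently,
$$\mathbb E\max_{0\le s\le T}(s+1)\{\bar v_s-v(z^\circ)\}^2=O(m\iota^3).$$

Suppose that all blocks have length at most $\mu'$. The number $s$ completed after $t$ rounds then satisfies $s+1\ge t/\mu'$. Also, round $t\ge2$ belongs to a block of index at least $t/(2\mu')$. Given the anchor, both expectations in the theorem are therefore at most
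$$\min\{4,\ O(m\iota^3\mu'/t)\}=O\big(m\iota^4\min(\mu,T)/t\big).$$
Averaging over the anchor with (9) finishes the proof. ∎

### A.3 Regret and Value Error of GameProbe (Theorem 3)

**Step 1: Regret of the base learner.** First let $L_*=k$. We use two results of Abbasi-Yadkori et al. (2011) for each action pair. By their Theorem 2, the ridge estimate satisfies $\|\widehat\beta^{ij}-\beta^{ij}\|_{\Lambda^{ij}}\le B$ at all times, with probability at least $1-T^{-3}$. By their Lemma 11, the sum of $\min\{1,z_t^\top(\Lambda^{ij})^{-1}z_t\}$ over the plays of that pair is at most $2d\log(1+T)$.

Thus, with probability at least $1-1/T$, we always have $|\widehat M-M(z_t)|\le U$ entrywise. On this event, the equilibrium property gives
$$\operatorname{Gap}_{M(z_t)}(x_t,y_t)\le x_t^\top(\widehat M+U)y_t-x_t^\top(\widehat M-U)y_t=2x_t^\top Uy_t .$$
The right side is twice the conditional mean of $U_{i_tj_t}$. Since $\sum_tU_{i_tj_t}^2\le2mkdB^2\log(1+T)$, Cauchy–Schwarz bounds the expected regret by $\widetilde O(d\sqrt{mkT})=\widetilde O(d\rho_*T)$.

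Now let $L_*<k$. The fine grid has at most $L_*$ cells, and it refines the probe grid because $h'\le h$. The assignment of a round depends on its context only through the probe cell. So a context passed to the solver in a fine cell $C'$ has conditional law $\mathcal P_z(\cdot\mid C')$.

That solver's feedback satisfies (2) for the matrix $\mathbb E\{M(z)\mid z\in C'\}$, which is entrywise within $h'$ of $M(z)$ on $C'$. Proposition 1, a union bound and Cauchy–Schwarz bound the expected regret by
$$2h'T+14\sqrt{m\iota^3L_*T}+2=\widetilde O(\rho_*T).$$

**Step 2: The case $H=k$.** By (1), $L_*=k$ and $\mathcal E(\rho)=\rho_*$. Write
$$r_t-V^*=\{r_t-x_t^\top M(z_t)y_t\}+\{x_t^\top M(z_t)y_t-v(z_t)\}+\{v(z_t)-V^*\}.$$
The first and last terms are martingale differences, and the middle term is bounded by the gap. Hence
$$\mathbb E|\widehat V-V^*|\le\mathbb E\operatorname{Reg}(T)/T+3/\sqrt T,$$
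which proves the theorem in this case. From now on, $H=\rho^{-(d-1)/d}<k$.

**Step 3: Regret of the probes.** The definitions and $m/\rho^2\le T$ give
$$L\le H,\qquad 1/\pi\le2H,\qquad m\le h^2t_0\le2m,\qquad Lt_0\le2T,\qquad Lht_0\le2\rho T .\tag{10}$$
Condition on the sequence of cells and on the scheduling coins. The assignment of rounds is then fixed. The probes are independent, and a probe in cell $C$ receives i.i.d. contexts from $\mathcal P_z(\cdot\mid C)$.

By Theorem 2, a probe that lasts $t$ rounds has expected regret at most
$$2ht+2\sqrt{Dt}\le4\sqrt{D/m}\;h\max(t,t_0).$$
At most $(J+2)L$ probes are pilot probes or last fewer than $t_0$ rounds. The others occupy at most $\pi T$ rounds in expectation. By (10), the total is at most
$$4\sqrt{D/m}\,\{(J+2)Lht_0+h\pi T\}=\widetilde O(\sqrt d\,\rho T).$$
Together with Step 1, this proves the regret bound.

**Step 4: Size of the reports.** Let $P_C=\mathcal P_z(C)$, and ignore cells with $P_C=0$. Let $n_C$ be the number of visits to $C$ in the pilot segment. For any $z\in C$, Theorem 2 gives
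$$\mathbb E\big[\{\tilde v_C-v(z)\}^2\mid n_C\big]\le2h^2+2D/t_0+4D/(1+n_C).$$
Since $n_C$ is binomial, $\mathbb E(1+n_C)^{-1}\le1/(T'P_C)$. For an independent $z\sim\mathcal P_z$, (10) therefore gives
$$\mathbb E\{\tilde v_{C(z)}-v(z)\}^2\le2h^2+2D/t_0+4DL/T'=O\big(D(J+2)/t_0\big).$$

Given the pilot segment, let $\mu_{\ell C}$ and $s_{\ell C}^2$ be the mean and second moment of a report in cell $C$ and segment $\ell$. Put $s_\ell^2=\sum_CP_Cs_{\ell C}^2$. Each report is the difference of two estimates of the same number $v(z^\circ)$. Theorem 2 and the preceding display imply
$$t_\ell\,\mathbb Es_\ell^2=O\big(D(J+2)\big),\qquad 0\le\ell\le J.\tag{11}$$

The means telescope: $\tilde v_C+\sum_\ell\mu_{\ell C}$ is the mean of $\hat v(t_J)$ for a probe in $C$. Since $t_J>T/2$,
$$\Big|\sum_CP_C\Big(\tilde v_C+\sum_\ell\mu_{\ell C}\Big)-V^*\Big|\le\sqrt{2D/T}.\tag{12}$$

**Step 5: Error of each level.** Continue to condition on the pilot segment. Let $T_C$ be the number of visits to $C$ in segment $\ell$. Given the sequence of cells, $\Xi_\ell$ has mean
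$$\bar\Xi_\ell=\frac1{T'}\sum_Ct_\ell\lfloor T_C/t_\ell\rfloor\mu_{\ell C}$$
and variance at most $t_\ell\sum_CT_Cs_{\ell C}^2/(\pi T'^2)$.

An incomplete run has at most $\min(t_\ell,T_C)\le\sqrt{t_\ell T_C}$ rounds. By Cauchy–Schwarz,
$$\Big(\bar\Xi_\ell-\sum_C\frac{T_C}{T'}\mu_{\ell C}\Big)^2\le\frac{Lt_\ell}{T'^2}\sum_CT_Cs_{\ell C}^2 .$$
Finally, $\sum_C(T_C/T')\mu_{\ell C}$ is an i.i.d. average, with mean $\sum_CP_C\mu_{\ell C}$ and variance at most $s_\ell^2/T'$.

Since $\mathbb ET_C=T'P_C$, these three bounds, (10) and (11) give
$$\mathbb E\Big(\Xi_\ell-\sum_CP_C\mu_{\ell C}\Big)^2=O\Big(\frac{(L+1/\pi)\,t_\ell\,\mathbb Es_\ell^2}{T'}\Big)=\widetilde O\Big(\frac{mdH}T\Big).$$
The first term of (4) estimates $\sum_CP_C\tilde v_C$ with mean squared error at most $1/T'$. Minkowski's inequality and (12) now bound the root mean squared error of $\widehat V$ by $\widetilde O(\sqrt{mdH/T})$. ∎

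## B Proof of the Results for Arbitrary Algorithms

### B.1 A Family of Hard Games

Put $p=d-1$, and write $z^1,\dots,z^p$ for the coordinates other than the intercept. Let $L\le L_*$ be a power of two. Halving the axes in cyclic order partitions $[0,1]^p$ into $L$ congruent boxes $B_c$, with centers $o_c$. In this appendix, set $h=L^{-1/p}/2$. Every side of every box is at least $h$, and $L\le L_*$ implies
$$\sqrt{mL/T}\le2h.\tag{13}$$
Let $\delta(z)$ be the distance from $z$ to the boundary of its box. For uniform $z$ in any box,
$$\mathbb P\{\delta(z)\le s\}\le2ps/h.\tag{14}$$

Define the affine functions
$$g_{cc'}(z)=\frac1{2p}\sum_{l=1}^p\operatorname{sign}(o_{c'}^l-o_c^l)\Big(z^l-\frac{o_c^l+o_{c'}^l}2\Big),\qquad \operatorname{sign}(0)=0 .$$
Let $z\in B_c$ and $c'\ne c$. In a coordinate where the centers differ, the summand is at most $-\delta(z)$. It is also at most minus half the distance from $z^l$ to the corresponding side interval of $B_{c'}$. The other summands vanish. Hence
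$$g_{cc'}(z)=-g_{c'c}(z)\le-\frac1{4p}\max\{\delta(z),\operatorname{dist}_\infty(z,B_{c'})\}.\tag{15}$$

Fix integers $K,m'\ge1$ and a number $0<\varepsilon\le1/(4K)$. For each $c\in[L]$ and $b\in[K]$, the unknown parameters are a sign $\sigma_{cb}\in\{-1,1\}$ and a location $I_{cb}\in[m']$. Set
$$\mu_{cbi}=\begin{cases}\varepsilon\sigma_{cb},&i=I_{cb},\\ \varepsilon,&\text{otherwise.}\end{cases}$$
The columns are pairs $(c,b')\in[L]\times[K]$, and we say that column $(c,b')$ *belongs to* box $c$. There are $L$ *guard rows*, indexed by $c'\in[L]$. There are also $Km'$ *search rows*, indexed by $(b,i)\in[K]\times[m']$. The entries are
$$M(z)_{c',(c,b')}=g_{c'c}(z),\qquad M(z)_{(b,i),(c,b')}=\tfrac12\big(\mathbb I\{b=b'\}-\tfrac1K\big)+\mu_{cbi}.$$
All coefficient vectors have $\ell_1$ norm at most one. If $KL\le k$ and $L+Km'\le m$, duplicating rows and columns gives a game in $\mathcal G_0$. Duplicates change neither the gaps nor the available information, so we ignore them.

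Guard rows reveal nothing about the parameters. Playing $(b,i)$ against $(c,b')$ is equivalent to observing one $\mathcal N(\mu_{cbi},1)$ variable. Thus each pair $(c,b)$ is a *group* in the sense of Appendix C.

**Lemma 1** (*Value of the hard game*). *Let $\bar\sigma_c=K^{-1}\sum_b\sigma_{cb}$ and $f_c=\min(0,\varepsilon\bar\sigma_c)$. For $z$ in the interior of $B_c$,*
$$f_c\le v(z)\le f_c+\varepsilon\min\{1,8p\varepsilon/\delta(z)\}.$$

*Proof.* Let the column player put mass $1/K-2\varepsilon(\sigma_{cb}-\bar\sigma_c)\ge0$ on each $(c,b)$. Every search row then costs at least $\varepsilon\bar\sigma_c$. Every guard row costs at least zero, by (15). This proves the lower bound.

Guard row $c$ shows that $v(z)\le0$. This proves the upper bound if $\bar\sigma_c\ge0$ or if $\theta=8p\varepsilon/\delta(z)\ge1$. Otherwise, put mass $\theta$ on guard row $c$ and mass $(1-\theta)/K$ on each row $(b,I_{cb})$. Against a column of box $c$, the cost is $(1-\theta)f_c\le f_c+\theta\varepsilon$. Against any other column, it is at most $-\theta\delta(z)/(4p)+\varepsilon=-\varepsilon\le f_c$. ∎

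Below, $N_c$ is the number of rounds in which a column of box $c$ is played.

### B.2 Lower Bound for Policy Optimization (Theorem 4)

If $m<32$, then $\rho_*\le32/\sqrt T$. Games with identical columns and no dependence on the context include two-armed Gaussian bandits. Their minimax simple regret is at least a constant times $T^{-1/2}$ (Lattimore and Szepesvári, 2020, Chapter 33), which proves the first claim in this case. Now let $m\ge32$.

**Step 1: The prior.** Let $L$ be the largest power of two with $L\le\max(1,L_*/2)$. Set
$$K=1,\qquad m'=\lfloor m/2\rfloor,\qquad \varepsilon=\frac{\sqrt{mL/T}}{128p^2}.$$
Take every sign to be $-1$, and draw the locations $I_c$ independently and uniformly.

Call $\{z\in B_c:\delta(z)\ge h/(4p)\}$ the *core* of box $c$. It has probability at least $1/(2L)$, by (14). On the core, (13) and Lemma 1 give $v(z)\le-\varepsilon/2$. In the column of box $c$, the only negative entry is $-\varepsilon$, in search row $I_c$. Hence, on the core,
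$$\operatorname{Gap}_{M(z)}(x,y)\ge\max_j(x^\top M(z))_j-v(z)\ge\varepsilon(1/2-x_{I_c}).\tag{16}$$

**Step 2: Most locations are not found.** Let $X_c(i)$ be the mass that $\widehat\phi(z)$ puts on search row $i$, averaged over the core of box $c$. Put $s=8T/L$. Since $\sum_cN_c=T$, at most $L/8$ boxes have $N_c>s$.

Fix $c$, and stop the algorithm just before $N_c$ would exceed $s$. Lemma 2, applied to this stopped experiment, gives
$$\mathbb E\big[X_c(I_c)\,\mathbb I\{N_c\le s\}\big]\le\frac1{m'}+\varepsilon\sqrt{s/m'}\le\frac18 .$$
Therefore $L^{-1}\sum_c\mathbb EX_c(I_c)\le1/4$. By (16) and the nonnegativity of the gap, the expected integrated gap is at least $\varepsilon/8$. Since $L\ge L_*/4$, this proves the first claim.

**Step 3: Regret.** In round $t$, the past and the seed determine a pair of policies $z\mapsto(x_t,y_t)$, and $z_t$ is independent of this pair. Output the average of these $T$ pairs. By convexity, its expected integrated gap is at most $\mathbb E\operatorname{Reg}(T)/T$. The second claim follows, for all $m$, from the first. ∎

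### B.3 Lower Bound for Inference under a Regret Budget (Theorem 5)

**Step 1: A bound without the budget.** Compare the zero game with a game in which one uniformly chosen row has all entries equal to $-a$, where $a=\frac12\sqrt{m/T}$. The values differ by $a$. By Lemma 2, after a shift of the means, the laws of the data are within total variation $1/4$. So some game has $|\widehat V-V^*|\ge a/2$ with probability at least $3/8$.

This proves the last assertion. It also proves the theorem when $H$ is below any fixed absolute constant. We may therefore assume that $H$ is large.

**Step 2: Three priors.** Let $K=2\lceil\log_2H\rceil$, and let $L$ be the largest power of two with $L\le H/K$. Set
$$m'=\Big\lfloor\frac m{2K}\Big\rfloor\ge\frac m{4K},\qquad \varepsilon=\frac{\sqrt{mL/T}}{2^{14}p^2K^3}.$$
The requirements of Section B.1 hold. From (1), (13) and the definition of $H$,
$$\varepsilon\le\rho,\qquad \frac\varepsilon h\le\frac1{2^{13}p^2K^3},\qquad \frac\rho h\le\frac2L,\qquad L^2\le T.\tag{17}$$
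The last inequality uses $L\le m$ and $L\le T/m$.

Under the prior $\mathbb Q$, all signs and locations are independent and uniform. Let $\mathbb Q_+$ be $\mathbb Q$ conditioned on $\prod_b\sigma_{cb}=1$ for every $c$. Define $\mathbb Q_-$ in the same way, with product $-1$. We use the same symbols for the joint laws of the parameters and the data. The data include the seed.

**Step 3: The values are separated.** Since $\min(0,u)=(u-|u|)/2$, and $\bar\sigma_c$ has mean zero under both priors, Lemma 4 gives
$$|\mathbb E_{\mathbb Q_+}f_c-\mathbb E_{\mathbb Q_-}f_c|=\frac\varepsilon K\Big|\mathbb E_{\mathbb Q}\Big[\Big|\sum_b\sigma_{cb}\Big|\prod_b\sigma_{cb}\Big]\Big|\ge\Gamma,\qquad \Gamma=\frac{\varepsilon}{\sqrt{2K^3}}.$$
Apply Lemma 1, and use (14) with $s=2\sqrt{\varepsilon h}$. By (17),
$$\Big|V^*-\frac1L\sum_cf_c\Big|\le8p\varepsilon\sqrt{\varepsilon/h}\le\Gamma/8 .$$
Under either prior, the $f_c$ are i.i.d. and bounded in absolute value by $\varepsilon$. Also, $L/K^3\to\infty$ as $H\to\infty$. For large $H$, Chebyshev's inequality gives
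$$\mathbb Q_\pm\big(|V^*-\mathbb E_{\mathbb Q_\pm}f_c|<\Gamma/4\big)\ge0.95 .\tag{18}$$

**Step 4: Low regret limits the samples for every box.** Call a column of box $c$ *far* in round $t$ if $\operatorname{dist}_\infty(z_t,B_c)>h/p$. Let $F$ be the number of rounds in which a far column is played.

Consider the guard row of the box containing $z_t$. By (15) and $v(z_t)\ge-\varepsilon$,
$$\operatorname{Gap}_{M(z_t)}(x_t,y_t)\ge v(z_t)-\min_i(M(z_t)y_t)_i\ge-\varepsilon+\frac h{4p^2}\,y_t(\text{far columns}).$$
The regret assumption and (17) imply
$$\mathbb E_{\mathbb Q}F\le4p^2(\rho+\varepsilon)T/h\le16p^2T/L .$$
So $F\le1600p^2T/L$ with probability at least $0.99$.

A context lies within distance $h/p$ of $B_c$ with probability at most $(1+2/p)^p/L\le e^2/L$. By Chebyshev's inequality and a union bound, the probability that some box has more than $40T/L$ such contexts is at most $e^2L^2/(900T)\le0.01$.

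Every play counted by $N_c$ either has such a context or is counted by $F$. Therefore the event
$$\mathcal A=\{N_c\le s_1\text{ for all }c\},\qquad s_1=1640p^2T/L,$$
satisfies $\mathbb Q(\mathcal A)\ge0.98$.

**Step 5: The priors cannot be distinguished.** Let $R_c=\mathbb E_{\mathbb Q}(\prod_b\sigma_{cb}\mid\text{data})$. Our parameters satisfy $\varepsilon\sqrt{2s_1/m'}\le1/4$. Lemma 3 therefore gives
$$\sum_c\mathbb E_{\mathbb Q}\big(|R_c|\,\mathbb I_{\mathcal A}\big)\le eL2^{-K}\le e/H .$$

The prior $\mathbb Q_\pm$ has density $\prod_c(1\pm\prod_b\sigma_{cb})$ with respect to $\mathbb Q$. Each observation involves at most one group, so the posterior under $\mathbb Q$ is a product over groups. The likelihood ratio of the data is consequently
$$\prod_c(1\pm R_c)\ge1-\sum_c|R_c|.$$
For any test between $\mathbb Q_+$ and $\mathbb Q_-$, the two error probabilities then sum to at least
$$\mathbb E_{\mathbb Q}\Big[\Big(1-\sum_c|R_c|\Big)\mathbb I_{\mathcal A}\Big]\ge0.98-e/H\ge0.9 .$$

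Apply this to the test that selects the mean $\mathbb E_{\mathbb Q_\pm}f_c$ nearest to $\widehat V$. By (18),
$$\mathbb Q_+(|\widehat V-V^*|\ge\Gamma/4)+\mathbb Q_-(|\widehat V-V^*|\ge\Gamma/4)\ge0.8 .$$
So some game has error at least $\Gamma/4$ with probability at least $0.4$. Finally, $L\ge H/(2K)$ gives $\Gamma\ge2^{-15}p^{-2}K^{-5}\mathcal E(\rho)$, and $K=O(\log k)$. ∎

## C Auxiliary Results

A *group* consists of $m'$ Gaussian arms with unit variance, a sign $\sigma$ and a location $I$. Arm $I$ has mean $\varepsilon\sigma$, and every other arm has mean $\varepsilon$. An adaptive experiment may also use randomness, and observe other sources, that are independent of the groups under discussion.

The first lemma is the standard calculation of Auer et al. (2002).

**Lemma 2** (*One group*). *Consider an adaptive experiment that takes at most $s$ observations from a group. Let $\mathbb P_0$ be its law when $\sigma=1$, and let $\mathbb P_i$ be its law when $(\sigma,I)=(-1,i)$. Then*
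$$\frac1{m'}\sum_{i=1}^{m'}\operatorname{TV}(\mathbb P_0,\mathbb P_i)\le\varepsilon\sqrt{s/m'}.$$

*Proof.* Let $n_i$ be the number of observations of arm $i$. The chain rule gives $\operatorname{KL}(\mathbb P_0,\mathbb P_i)=2\varepsilon^2\mathbb E_0n_i$. By Pinsker's inequality, $\operatorname{TV}(\mathbb P_0,\mathbb P_i)\le\varepsilon\sqrt{\mathbb E_0n_i}$. Now use Cauchy–Schwarz and $\sum_in_i\le s$. ∎

The next lemma adapts the product arguments of Nisan et al. (1999) and Drucker (2012) to noisy observations.

**Lemma 3** (*Parity of several groups*). *Give $K$ groups independent uniform signs and locations. Consider an adaptive experiment with $T$ rounds, each of which takes at most one observation. Let $N$ be the number of observations taken from these groups. Then, for every $s>0$,*
$$\mathbb E\Big[\Big|\mathbb E\Big(\prod_b\sigma_b\,\Big|\,\text{data}\Big)\Big|\,\mathbb I\{N\le s\}\Big]\le e\,\big(e^{-2}+\varepsilon\sqrt{2s/m'}\big)^K .$$

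*Proof.* For a distribution $q$ of $(\sigma,I)$, define
$$U_0(q)=|\mathbb E_q\sigma|,\qquad U_{n+1}(q)=\max\Big\{U_0(q),\ e^{-1/s}\max_i\mathbb E\,U_n(q^{(i)})\Big\}.$$
Here $q^{(i)}$ is the random posterior after one observation of arm $i$. By induction, $U_n\le U_{n+1}$.

The posterior of the experiment is a product over groups. Let $q_{b,t}$ be its $b$-th factor after $t$ rounds, and let $N(t)$ count the observations from the groups so far. A round changes at most one factor. The recursion therefore shows that
$$e^{-N(t)/s}\prod_bU_{T-t}(q_{b,t})$$
is a supermartingale. Hence the left side of the lemma is at most $e\,U_T(q_0)^K$, where $q_0$ is the uniform prior.

The recursion also gives a rule for a single group, stopping after $\tau\le T$ observations, such that
$$U_T(q_0)=\mathbb E\big[e^{-\tau/s}\,|\mathbb E(\sigma\mid\text{data})|\big].$$
The event $\tau>2s$ contributes at most $e^{-2}$. The remaining contribution is at most $\mathbb E|\mathbb E(\sigma\mid\text{data})|$ for the rule truncated after $\lfloor2s\rfloor$ observations. That expectation equals the total variation distance between the laws of the data given $\sigma=1$ and given $\sigma=-1$. By convexity and Lemma 2, it is at most $\varepsilon\sqrt{2s/m'}$. ∎

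**Lemma 4** (*Correlation of the absolute value with parity*). *For even $K\ge4$ and independent uniform signs,*
$$\Big|\mathbb E\Big[\Big|\sum_b\sigma_b\Big|\prod_b\sigma_b\Big]\Big|=2^{2-K}\binom{K-2}{K/2-1}\ge\frac1{\sqrt{2K}}.$$

*Proof.* The expectation equals $2^{-K}\sum_a(-1)^a\binom Ka|K-2a|$. The sum is the $K$-th forward difference of $a\mapsto|K-2a|$ at zero. The second forward difference of this function is 4 at $a=K/2-1$ and zero elsewhere, which gives the identity. The inequality follows from $4^{-n}\binom{2n}n\ge1/(2\sqrt n)$. ∎
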